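\documentclass[10pt,onecolumn]{article}
\usepackage{amssymb,amsmath,amsfonts,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inp}[2]{\langle #1,#2\rangle}

\title{Solving noise-free phase retrieval problems for generic pupils via the dark points of defocused images}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Known guarantees for convex relaxations of phase retrieval without matrix lifting require a good initial guess.
We show that for noise-free defocused images this requirement can be removed by using the points where the intensity is exactly zero.
Each such dark point gives a linear equation for the $n$ unknown coefficients.
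We prove a general position theorem: for almost every pupil, any $n-1$ pairwise non-proportional equations of this kind are independent, unless their images share a twin ambiguity.
For Gaussian radial basis functions on a grid of at least $4\times4$ centres with a circular aperture, any two images with different defocus, taken over the whole image plane, contain enough dark points for almost every coefficient vector.
For a finely sampled pupil whose values are i.i.d.\ with a circularly symmetric density and finite variance, three full images suffice with probability tending to one, and two suffice unless the aperture is an ellipse.
The underlying threshold is sharp for Gaussian values.
In these cases one convex program in $n$ variables recovers the pupil up to a constant phase, from every initial guess outside a hyperplane.
The COPR iteration, with suitable scaling and a large weight on the dark points, converges from the same guesses at a linear rate independent of $n$.
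We do not prove noise bounds that are uniform in $n$.
\end{abstract}

\section{Introduction}
Image-based wavefront sensing leads to the problem
\begin{equation}\label{eq:PR}
\mbox{find}\quad a\in\C^n\quad\mbox{such that}\quad y=|Ua|^2,
\end{equation}
where $a$ describes the field in the pupil and $y$ collects a few defocused images of a point source.
Doelman, Nguyen and Verhaegen \cite{DNV} proposed to solve \eqref{eq:PR} by a sequence of convex programs in the vector $a$ itself, a method called COPR.
It performs well on simulated defocused images, but its convergence was proved only for unitary $U$ and a starting point near a solution.
This leaves open whether a relaxation without lifting can solve the optical problem when no good starting point is available.

Lifted relaxations need no starting point.
PhaseLift \cite{CSV} is exact and stable with $O(\log n)$ random masks \cite{HL,CJWX}, but its unknown is an $n\times n$ matrix.
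The closest relative of COPR is PhaseMax \cite{BR,GS}, which maximizes the correlation with an anchor vector subject to $|Ux|^2\le y$.
For Gaussian matrices with a fixed oversampling ratio, it is exact only if the correlation between the anchor and the solution exceeds a positive threshold \cite{DTL,SAH}.
All these guarantees concern random measurement matrices.

Another line of work exploits the weakest intensities.
The null vector method \cite{CFL} treats them as approximate linear equations.
Its error bound, proved for Gaussian matrices, tends to zero only as the oversampling grows.
In optics, real zeros of the intensity have been used numerically to escape stagnation \cite{WY} and to build approximate reconstructions \cite{CFLP}, and their mean density in speckle is classical \cite{BD}.
The idea of reading dark points as linear equations is due to \cite{WY,CFLP,CFL}.
Generic uniqueness from the \emph{whole} intensity pattern, up to the twin, is also classical \cite{Hayes}.
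As far as we know, it has not been determined when the dark points alone fix the pupil.

In this paper we show that this is generically a matter of counting, and we carry out the count for both pupil models of \cite{DNV}.
The only diversity is defocus, which is deterministic and may be arbitrarily small.
A large random pupil produces $\rho(\Omega)$ dark points per unknown in each image, where
\begin{equation}\label{eq:rho}
\rho(\Omega)=\frac{2\pi\sqrt{\det\Sigma_\Omega}}{|\Omega|}
\end{equation}
and $\Sigma_\Omega$ is the covariance matrix of the uniform distribution on the aperture $\Omega$.
With $n_d\ge2$ full images and $n_d\,\rho(\Omega)>1$, the convex feasible set contains nothing but multiples of the solution, with probability tending to one.
Moreover $\rho(\Omega)\ge1/2$, with equality only for ellipses.

Section~\ref{sec:models} fixes the zonal and modal models, and Section~\ref{sec:relax} relates dark points to the relaxation.
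The general position theorem and its two applications are stated in Section~\ref{sec:dark}.
Global convergence of COPR is the subject of Section~\ref{sec:conv}, and Section~\ref{sec:remarks} discusses limitations.
The longer proofs are in the appendices.

\section{Defocused images of a pupil}\label{sec:models}
We consider $n_d$ images with diversities $t_d|x|^2$, where the real numbers $t_d$ are distinct.
The field at position $\xi\in\R^2$ in image $d$ is $U_d(\xi)a$, for a row vector $U_d(\xi)$ of length $n\ge4$.
A \emph{pixel} is a pair $p=(d,\xi)$.
We write $U(p)=U_d(\xi)$ for its row and $y(p)=|U(p)a^*|^2$ for its intensity, where $a^*$ is the true coefficient vector.
Both models below have the following property.
\begin{itemize}
\item[(A)] For each $d$, the entries of $U_d$ are linearly independent and extend to entire functions on $\C^2$.
\end{itemize}

\subsection{The zonal form}
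Let $\Omega\subset\R^2$ be a nonempty bounded open set whose boundary has measure zero.
The unknowns are the values of the pupil function at the points $x_1,\dots,x_n$ of $h\Z^2\cap\Omega$, and
\begin{equation}\label{eq:zonal}
U_{d,j}(\xi)=e^{\ii t_d|x_j|^2-\ii x_j\cdot\xi}.
\end{equation}
Each image is a trigonometric polynomial of period $2\pi/h$.
If the $x_j$ lie in an $m\times m$ array, the image is determined at every $\xi$ by $(2m-1)^2$ equally spaced samples.
Using arbitrary pixel positions therefore requires no more data than Nyquist sampling.

\subsection{The modal form}
For Gaussian radial basis functions with spread $\lambda>0$ and distinct centres $c_j\in\R^2$, truncated by the unit disc,
\begin{equation}\label{eq:modal}
U_{d,j}(\xi)=\int_{|x|\le1}e^{-\lambda|x-c_j|^2}\,e^{\ii t_d|x|^2-\ii x\cdot\xi}\,\dd x .
\end{equation}

\section{Tightness of the convex relaxation}\label{sec:relax}
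Stack the rows of $n_y$ pixels into a matrix $U$.
Up to a permutation, the matrix that COPR forms from a guess $a_k$ and a variable $x\in\C^n$ is the block-diagonal matrix $M(x,a_k)$ with blocks
\begin{equation}\label{eq:block}
\begin{pmatrix}e_i+|s_i|^2&\overline{s_i}\\ s_i&1\end{pmatrix},
\qquad e_i=y_i-|(Ux)_i|^2,\quad s_i=(U(x-a_k))_i .
\end{equation}
The iteration of \cite{DNV} is
\begin{equation}\label{eq:COPR}
a_{k+1}\in\arg\min_x\norm{M(x,a_k)}_* ,
\end{equation}
where $\norm{\cdot}_*$ is the nuclear norm.
The block \eqref{eq:block} has determinant $e_i$, so $M\succeq0$ if and only if $|Ux|^2\le y$.
Every solution of \eqref{eq:PR} satisfies this constraint.
Once it is imposed, the nuclear norm is the trace, and the first step of \eqref{eq:COPR} becomes the PhaseMax program
\begin{equation}\label{eq:PM}
\max_x\ \mathrm{Re}\,\inp{Ua_0}{Ux}\quad\mbox{subject to}\quad|Ux|^2\le y .
\end{equation}

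We call a set $\mathcal P$ of pixels, finite or not, \emph{tight} if
\[
\{x\in\C^n:\ |U(p)x|^2\le y(p)\mbox{ for all }p\in\mathcal P\}=\{ca^*:\ |c|\le1\}.
\]
The relaxation is then exactly the convex hull of the solution set.

A \emph{dark point} is a pixel with $U(p)\ne0$ and $y(p)=0$.
It is \emph{simple} if $\xi\mapsto U_d(\xi)a^*$ has an invertible real differential there.
Two dark points are \emph{equivalent} if their rows are proportional.
A set of dark points is \emph{complete} if the common kernel of its rows is $\C a^*$.

\begin{lemma}\label{lem:tight}
Let $\mathcal P$ be a set of pixels.
\begin{enumerate}
\item[(i)] If $\mathcal P$ contains a complete set of dark points and a pixel of positive intensity, it is tight.
\item[(ii)] If $\mathcal P$ is finite and tight, and $\inp{Ua_0}{Ua^*}\ne0$, then \eqref{eq:PM} has a unique solution, which equals $a^*$ up to a constant phase.
\item[(iii)] Suppose that $\mathcal P$ is compact and has no zero row. If its dark points are simple and form fewer than $n-1$ equivalence classes, it is not tight.
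\end{enumerate}
\end{lemma}
\begin{proof}
In (i), the dark points force $x=ca^*$ and the other pixel forces $|c|\le1$.
In (ii), a nonzero real linear function of $c$ is maximized over the unit disc.
In (iii), some $v\notin\C a^*$ is annihilated by all dark rows.
Near a simple dark point $(d,\xi_0)$ we have $|U_d(\xi)v|\le C|\xi-\xi_0|\le C'|U_d(\xi)a^*|$.
By compactness, $\varepsilon v$ is feasible for small $\varepsilon>0$.
\end{proof}

A finite set of pixels chosen before $a^*$ is therefore almost never tight.
The dark points have to be located in the recorded images.

\section{Dark points in general position}\label{sec:dark}
We say that a set $D$ of images has a \emph{common twin} if there is an invertible matrix $S$ such that the rows $\overline{U_d(\xi)}S$ and $U_d(\xi)$ are linearly dependent for all $d\in D$ and $\xi\in\R^2$.
The standard example is the conjugate reflection ambiguity of a single image on a centrally symmetric grid.

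\begin{thm}\label{thm:gp}
Assume (A). For Lebesgue almost every $a^*\in\C^n$:
\begin{enumerate}
\item[(i)] all dark points are simple;
\item[(ii)] any $n-2$ or fewer pairwise inequivalent dark points have linearly independent rows;
\item[(iii)] any $n-1$ pairwise inequivalent dark points form a complete set, unless the images in which they lie have a common twin.
\end{enumerate}
\end{thm}
\begin{proof}
The proof is given in Appendix~\ref{app:gp}.
\end{proof}

No smaller set can be complete.
The theorem is modelled on the general position theorem for hyperplane sections of a projective curve \cite[Ch.~III]{ACGH}.
Here a complex hyperplane cuts a union of real surfaces, which need not be algebraic, and the twin is the one new obstruction.

\subsection{Dark points in the modal form}
\begin{thm}\label{thm:modal}
In the model \eqref{eq:modal}, suppose that the centres are not all collinear and include four equally spaced points on a line.
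Let $\lambda>0$ and $t_1\ne t_2$ be arbitrary.
Then the two images have no common twin, and for almost every $a^*$ each of them has infinitely many pairwise inequivalent dark points in $\R^2$.
Consequently, for almost every $a^*$, the two images contain a complete set of $n-1$ dark points.
\end{thm}
\begin{proof}
The proof is given in Appendix~\ref{app:modal}.
\end{proof}

The hypothesis holds for every square grid of at least $4\times4$ centres, and there is no restriction on the size of the aberration.
The dark points found in the proof lie among the diffraction rings of the rim, possibly far from the centre of the image.
The next result counts dark points in a prescribed window.

\subsection{Dark points in the zonal form}
Fix $0<\vartheta\le1$.
Let $W_h$ be the closed square of side $2\pi\sqrt\vartheta/h$ centred at the origin, with sides parallel to the axes, and put $\mathcal P_h=\{1,\dots,n_d\}\times W_h$.
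Thus a fraction $\vartheta$ of each image is used.

\begin{thm}\label{thm:zonal}
In the model \eqref{eq:zonal}, fix $\Omega$, $\vartheta$ and the defocus values, and let $h\to0$.
Let the entries of $a^*$ be independent, with a fixed common density that is rotation invariant and has finite variance.
\begin{enumerate}
\item[(i)] If $n_d\ge2$ and $n_d\,\vartheta\rho(\Omega)>1$, then with probability tending to one $\mathcal P_h$ contains a complete set of dark points and is tight.
\item[(ii)] If the entries are Gaussian and $n_d\,\vartheta\rho(\Omega)<1$, then with probability tending to one $\mathcal P_h$ is not tight.
\item[(iii)] We have $\rho(\Omega)\ge1/2$, with equality if and only if $\Omega$ is an ellipse up to a null set.
\end{enumerate}
\end{thm}
\begin{proof}
The proof is given in Appendix~\ref{app:zonal}.
\end{proof}

For a square, $\rho=\pi/6$.
For a circular aperture with a central obstruction of relative radius $\varepsilon>0$, $\rho=(1+\varepsilon^2)/(2-2\varepsilon^2)$.
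Two full images suffice in both cases.
For the unobstructed disc, three suffice and two lie exactly at the threshold.

\section{Global convergence of the COPR iteration}\label{sec:conv}
We now return to the iteration \eqref{eq:COPR}, without the added constraint.
Let $A$ be the matrix of a finite complete set of dark points.
Let $B$ be the matrix of any finite nonempty set of pixels of positive intensity, and put
\[
U=\begin{pmatrix}B\\ \gamma A\end{pmatrix},\qquad y=|Ua^*|^2,\qquad Y=\norm{y}_1=\norm{Ba^*}^2 .
\]
We scale $B$ and its data so that $Y\le1/4$.
We then take the weight $\gamma$ so large that, for every row $i$ of $B$,
\begin{equation}\label{eq:weight}
|(Bv)_i|^2\le\frac{y_i}{100\,Y}\,\gamma^2\norm{Av}^2
\qquad\mbox{whenever }\inp{Ba^*}{Bv}=0 .
\end{equation}
This is possible because $A$ is injective on that hyperplane.
The condition can be checked from the data, since $\C a^*=\ker A$.

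\begin{thm}\label{thm:COPR}
In this setting, let $a_0$ satisfy $\inp{Ba^*}{Ba_0}\ne0$ and be scaled so that $\norm{Ua_0}^2\le Y/25$.
Then every sequence generated by \eqref{eq:COPR} converges linearly to $e^{\ii\theta}a^*$ for some real $\theta$, and
\[
\norm{y-|Ua_k|^2}_1\le0.95^k\,Y\qquad(k\ge1).
\]
\end{thm}
\begin{proof}
The proof is given in Appendix~\ref{app:COPR}.
\end{proof}

Theorems~\ref{thm:modal} and \ref{thm:zonal}(i) supply the matrix $A$.
Under their hypotheses, COPR thus converges for non-unitary optical propagation matrices, and the starting direction need not be near the solution.

\section{Concluding Remarks}\label{sec:remarks}
The zeros of the field are usually an obstacle to recovering a phase from a focal series \cite{Allen}.
We have shown that, for generic pupils and in the absence of a common twin, $n-1$ inequivalent zeros reduce the problem to linear algebra and make the relaxation without lifting tight.

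The results concern exact data.
A simple dark point is a nondegenerate minimum of the intensity.
By the implicit function theorem, a perturbation of the images with small $C^2$ norm $\eta$ moves these minima by $O(\eta)$.
The same then holds for the kernel of a complete set of $n-1$ rows.
The constant depends on $a^*$ and on the model, and we have not bounded it in terms of $n$.
It should be expected to be large for small windows and for remote dark points.

Two cases remain undecided.
One is the zonal form at the threshold, which includes two full images of the unobstructed disc.
The other is a zonal pupil of exactly constant amplitude, since such pupils form a null set.
An arbitrarily small random fluctuation of the amplitudes brings pupils with independent uniform phases within Theorem~\ref{thm:zonal}.

\appendix
\section{Proof of Theorem~\ref{thm:gp}}\label{app:gp}
A dependence between dark rows at a generic pupil must persist when the pupil is varied.
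We differentiate this dependence and extract a twin from it.

\medskip\noindent\textbf{Step 1: removal of a null set.}
The set $\{(a,\xi):U_d(\xi)\ne0,\ U_d(\xi)a=0\}$ is a real-analytic manifold of dimension $2n$.
Its projection to $a$ is regular exactly at the simple dark points, so Sard's theorem gives (i).

A simple dark point continues to a real-analytic function $\xi(a)$.
This function is a submersion, because $U_d(\xi)\ne0$.
By second countability, all finite tuples of simple dark points are described by countably many tuples of such functions, each tuple being defined on a ball.
For each tuple, and each minor of its matrix of rows that is not identically zero, discard the zero set of that minor.
Only a null set is discarded.

Let $a^*$ be a remaining vector.
Suppose that some pairwise inequivalent dark points, at most $n-1$ in number, have dependent rows.
Choose a minimal dependent subset $(d_i,\xi_i)$, $0\le i\le k$.
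Then $2\le k\le n-2$, and the rows stay minimally dependent for all $a$ near $a^*$.
Statements (ii) and (iii) follow if we show that $k=n-2$ and that the images $d_0,\dots,d_k$ have a common twin.

\medskip\noindent\textbf{Step 2: differentiation of the dependence.}
For $\zeta\in\C^2$ put $F_i(\zeta)=U_{d_i}(\zeta)$ and $G_i(\zeta)=\overline{U_{d_i}(\bar\zeta)}$.
The dark points are simple, so the equations
\[
F_i(\zeta)a=0,\qquad G_i(\zeta)b=0
\]
have holomorphic solutions $\zeta_i(a,b)$ for $(a,b)$ near $(a^*,\overline{a^*})$, with $\zeta_i(a,\bar a)=\xi_i(a)$.
Unless stated otherwise, $F_i$, $G_i$ and their differentials $\dd$ in $\zeta$ are evaluated at $\zeta_i$.
The covectors $\alpha_i=\dd(F_ia)$ and $\beta_i=\dd(G_ib)$ form a basis.

A holomorphic function that vanishes for $b=\bar a$ vanishes identically.
Hence both families $(F_i)$ and $(G_i)$ are minimally dependent throughout a neighbourhood.
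Their relations
\[
\sum_i f_iF_i=0,\qquad\sum_i g_iG_i=0
\]
are unique up to scale, and we take $f_i$ and $g_i$ holomorphic and nowhere zero.
The spaces $L=\bigcap_i\ker G_i$ and $L'=\bigcap_i\ker F_i$ form holomorphic bundles of rank $n-k\ge2$.

A dot denotes differentiation along a variation $(\dot a,\dot b)$.
Then
\begin{equation}\label{eq:var}
\alpha_i(\dot\zeta_i)=-F_i\dot a,\qquad\beta_i(\dot\zeta_i)=-G_i\dot b .
\end{equation}
In particular each $\zeta_i$ is a submersion.
Since $k\ge2$, the rows $F_1,F_2$ are independent, and so are $G_1,G_2$.
This gives the following splitting property.
\begin{itemize}
\item[(S)] Every variation is the sum of one with $\dot\zeta_1=0$ and one with $\dot\zeta_2=0$.
If $\dot a=0$, both summands can be chosen with $\dot a=0$.
\end{itemize}

For $s\in L$ write $\dd(G_is)=\mu_i\alpha_i+\nu_i\beta_i$.
Differentiate $\sum g_iG_i=0$, apply the result to $s$, and use \eqref{eq:var}.
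We obtain
\[
\sum_i g_i\mu_iF_i\dot a+\sum_i g_i\nu_iG_i\dot b=0\qquad\mbox{for all }\dot a,\dot b .
\]
By uniqueness of the two relations, there are linear forms $\mu,\nu$ on $L$ such that
\begin{equation}\label{eq:key}
\dd(G_is)=\mu(s)\frac{f_i}{g_i}\,\alpha_i+\nu(s)\,\beta_i\qquad\mbox{for all }i .
\end{equation}

\medskip\noindent\textbf{Step 3: $k=n-2$.}
Pass to a smaller product of balls on which $(\mu,\nu):L\to\C^2$ has constant rank.
It need not meet the set $b=\bar a$.
Let $N$ be the kernel of this map and $s$ a local section of $N$, so that $G_is=0$ and $\dd(G_is)=0$ for all $i$.

Differentiating the first identity gives $\dot s\in L$.
If $\dot\zeta_j=0$ for some $j$, differentiating the second gives $\dd(G_j\dot s)=0$, and then $\dot s\in N$ by \eqref{eq:key}.
By (S), $\dot s\in N$ for every variation.
Thus $N$ is a constant subspace of $\C^n$.
Since $\zeta_1$ is a submersion, each $s\in N$ satisfies $G_1(\zeta)s=0$ on an open set, and (A) gives $s=0$.

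Hence $n-k=2$ and $(\mu,\nu)$ is an isomorphism.
The same argument applies to $L'$ after a further shrinking.
We obtain holomorphic sections $s$ and $v$ with
\begin{equation}\label{eq:sv}
L=\mathrm{span}(b,s),\quad L'=\mathrm{span}(a,v),\quad
\dd(G_is)=\frac{f_i}{g_i}\alpha_i,\quad\dd(F_iv)=\frac{g_i}{f_i}\beta_i .
\end{equation}

\medskip\noindent\textbf{Step 4: the line $\C s$ does not depend on $b$.}
Take a variation with $\dot a=0$.
By \eqref{eq:var} and \eqref{eq:sv}, $G_i\dot s=-\dd(G_is)(\dot\zeta_i)=0$, so $\dot s\in L$.
If also $\dot\zeta_j=0$, then $\dot\alpha_j=0$.
Differentiating \eqref{eq:sv} then shows that $\dd(G_j\dot s)$ is a multiple of $\alpha_j$.
Thus $\nu(\dot s)=0$, that is, $\dot s\in\C s$.
The claim follows from (S).

Fix a point $(a^1,b^1)$ of the domain, and write $s(a)=s(a,b^1)$ and $\zeta_i^1=\zeta_i(a^1,b^1)$.
By \eqref{eq:var}, the map $(a,b)\mapsto(a,\zeta_i)$ is a submersion into the smooth hypersurface $F_i(\zeta)a=0$.
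Therefore $G_i(\zeta)s(a)$ vanishes on this hypersurface near $(a^1,\zeta_i^1)$.
In a full neighbourhood of that point,
\begin{equation}\label{eq:div}
G_i(\zeta)s(a)=\gamma_i(a,\zeta)\,F_i(\zeta)a ,
\end{equation}
where $\gamma_i$ is holomorphic and, by \eqref{eq:sv}, nonzero.

\medskip\noindent\textbf{Step 5: construction of the twin.}
Fix $a$ near $a^1$ and $w\in\C^n$.
Let $s'$ and $s''$ be the first two derivatives of $s(a+\tau w)$ at $\tau=0$.
On the local curve $\Gamma_i=\{\zeta:F_i(\zeta)a=0\}$, identity \eqref{eq:div} gives
\begin{equation}\label{eq:curve}
G_i(\zeta)s=0,\qquad G_i(\zeta)s'=\gamma_iF_i(\zeta)w,\qquad
G_i(\zeta)s''=2(\partial_w\gamma_i)F_i(\zeta)w .
\end{equation}
By \eqref{eq:sv}, the restriction of $F_i(\zeta)v$ to $\Gamma_i$ has a simple zero at $\zeta_i$.
This has two consequences.

First, if $s'\in\C s$, then $F_i(\zeta)w$ vanishes identically on every $\Gamma_i$.
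So $w\in L'$, its $v$-component is zero, and $w\in\C a$.

Second, if $w$ is near $v$, then $F_i(\zeta)w$ has a zero on $\Gamma_i$ near $\zeta_i$.
At these zeros the rows $G_1,\dots,G_{n-2}$ are still independent, and by \eqref{eq:curve} they annihilate $s$, $s'$ and $s''$.
Hence $s\wedge s'\wedge s''=0$.
This identity is polynomial in $w$, so it holds for all $w$.

Thus $[a]\mapsto[s(a)]$ is locally biholomorphic and maps lines into lines.
It is classical that such a map is projective, and we include the short argument.
Restrict $s$ to an affine hyperplane $H\ni a^1$ with $0\notin H$, and let subscripts denote derivatives in affine coordinates on $H$.
By the first consequence, $s,s_1,\dots,s_{n-1}$ is a basis.
By the second, the quadratic expression $\sum w_jw_ls_{jl}$ is a multiple of $\sum w_js_j$ modulo $s$.
The factor must be linear in $w$, so
\[
s_{jl}=\ell_js_l+\ell_ls_j+q_{jl}s
\]
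for some functions $\ell_j,q_{jl}$.

This form is preserved when $s$ is multiplied by a nonvanishing holomorphic function.
Choose that function so that $\det(s,s_1,\dots,s_{n-1})$ is constant.
The $j$th logarithmic derivative of the determinant is $n\ell_j$, so $\ell_j=0$.
The equality $s_{jlm}=s_{jml}$ for $m\ne l$ then gives $q_{jl}=0$.
Hence $s(a)=Sa$ for $a\in H$ near $a^1$, with an invertible matrix $S$.

For $\zeta$ near $\zeta_i^1$, the points $a\in H$ near $a^1$ with $F_i(\zeta)a=0$ span $\ker F_i(\zeta)$.
By \eqref{eq:div}, $G_i(\zeta)S$ annihilates them.
So $G_i(\zeta)S$ and $F_i(\zeta)$ are dependent on an open set, and by analytic continuation on all of $\C^2$.
Since $S$ does not depend on $i$, restriction to real $\zeta$ gives a common twin.
\qed

\section{Proof of Theorem~\ref{thm:modal}}\label{app:modal}
Put $k_j=2\lambda c_j$.
After rescaling the coefficients by positive constants,
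\[
U_{d,j}(\xi)=K_d(\xi+\ii k_j),\qquad
K_d(\zeta)=\int_{|x|\le1}e^{(-\lambda+\ii t_d)|x|^2-\ii x\cdot\zeta}\,\dd x .
\]
Write $E_a(x)=\sum_ja_je^{k_j\cdot x}$ and $\omega=\omega(\theta)=(\cos\theta,\sin\theta)$.

A finite combination of exponentials $e^{k\cdot x}$, $k\in\R^2$, that vanishes on the unit circle is identically zero.
Indeed, it then vanishes at $\omega(\theta+\ii\sigma)$, where the exponentials have moduli $\exp(k\cdot\omega(\theta)\cosh\sigma)$.
If the numbers $k\cdot\omega(\theta)$ are distinct, one term of a nontrivial combination dominates as $\sigma\to\infty$.

\medskip\noindent\textbf{Step 1: there is no common twin.}
Suppose that $S$ defines one.
Let $v$ and $w$ be the complex conjugates of its first two columns.
Then $U_{d,1}\overline{U_dw}=U_{d,2}\overline{U_dv}$ on $\R^2$ for $d=1,2$.
Set
\[
\kappa(x,x')=e^{k_1\cdot x}\,\overline{E_w(x')}-e^{k_2\cdot x}\,\overline{E_v(x')} .
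\]
Inverse Fourier transformation gives, for every $\eta\in\R^2$,
\begin{equation}\label{eq:lens}
\int_{|s+\eta|\le1,\ |s-\eta|\le1}e^{-2\lambda|s|^2}e^{4\ii t_ds\cdot\eta}\,\kappa(s+\eta,s-\eta)\,\dd s=0,\qquad d=1,2 .
\end{equation}
Take $\eta=(1-\varepsilon)\omega$ and let $\varepsilon\downarrow0$.
The domain shrinks to the origin, and division by its area gives $\kappa(\omega,-\omega)=0$.
By the observation above, $\kappa(x,-x)=0$ for all $x$.

Now subtract the two equations \eqref{eq:lens}.
The domain is symmetric under a change of sign of the coordinate $s_1=s\cdot\omega$.
The new integrand is smooth and vanishes for $s_1=0$.
Its even part in $s_1$ is therefore
\[
s_1^2\,\bigl[\,4\ii(t_1-t_2)\,\omega\cdot(\nabla_x+\nabla_{x'})\kappa(\omega,-\omega)+o(1)\bigr],
\]
uniformly on the domain.
Hence $\omega\cdot(\nabla_x+\nabla_{x'})\kappa(\omega,-\omega)=0$.
Differentiating $\kappa(x,-x)=0$ shows that the two gradients are equal, so $\omega\cdot\nabla_x\kappa(\omega,-\omega)=0$.
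Together with $\kappa(\omega,-\omega)=0$, this gives
\[
\bigl(\omega\cdot(k_1-k_2)\bigr)\,e^{k_1\cdot\omega}\,\overline{E_w(-\omega)}=0 .
\]
Thus $E_w$ vanishes on the circle and $w=0$, contradicting the invertibility of $S$.

\medskip\noindent\textbf{Step 2: there are infinitely many dark points.}
For smooth $f$, the divergence theorem and stationary phase on the circle give
\[
\int_{|x|\le1}f(x)e^{-\ii r\omega\cdot x}\dd x
=\frac{\sqrt{2\pi}}{r^{3/2}}\Bigl(f(\omega)e^{-\ii(r-3\pi/4)}+f(-\omega)e^{\ii(r-3\pi/4)}+O(r^{-1})\Bigr)
\]
uniformly in $\omega$ as $r\to\infty$.
Therefore, with a constant $C_d\ne0$,
\begin{equation}\label{eq:far}
C_dr^{3/2}U_d(r\omega)=\ell(r,\theta)+O(r^{-1}),\qquad
\ell_j=\cosh\bigl(k_j\cdot\omega-\ii(r-3\pi/4)\bigr).
\end{equation}
The row $\ell$ is $2\pi$-periodic in $r$.
It never vanishes, because $\ell_j=0$ requires $k_j\cdot\omega=0$ and the centres are not collinear.

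For almost every $a$, the function $E_a$ has no zero on the circle, since a smooth one-parameter family of complex hyperplanes sweeps out a null set.
Also, for almost every $a$, the function $\psi(\theta)=\log|E_a(\omega)/E_a(-\omega)|$ is not identically zero.
This is because $|E_a(\omega)|^2-|E_a(-\omega)|^2$ is a nonzero Hermitian form in $a$.
As $\psi$ is real-analytic and $\psi(\theta+\pi)=-\psi(\theta)$, it changes sign at an isolated zero $\theta_0$.

Near $\theta_0$, the function $\ell(r,\theta)a$ is a nonvanishing multiple of
\[
1-\exp\bigl(\psi(\theta)+\ii(\varphi(\theta)-2r)\bigr)
\]
for some smooth real $\varphi$.
It therefore has an isolated zero $(r_0,\theta_0)$ of local degree $\pm1$.
By \eqref{eq:far} and the stability of the degree, image $d$ has dark points $r_m\omega(\theta_m)$ for all large $m$, with $r_m-2\pi m\to r_0$ and $\theta_m\to\theta_0$.
Their rescaled rows converge to $\ell(r_0,\theta_0)$.

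\medskip\noindent\textbf{Step 3: they form infinitely many classes.}
Renumber the centres so that $k_1,\dots,k_4$ are equally spaced, with step $\delta\ne0$.
For a row $z$ put
\[
Q(z)=(z_1+z_3)z_3-(z_2+z_4)z_2 .
\]
The addition formula for $\cosh$ gives $Q(\ell)=0$.
If the dark points of Step~2 formed finitely many classes, one class would be that of $\ell(r_0,\theta_0)$.
Some dark point would then lie in the zero set of $Q\circ U_d$.

We claim that $Q\circ U_d$ is not identically zero.
By Laplace's method, $\kappa_m=K_d(\ii m\delta)$ is asymptotic to $Cm^{-3/2}e^{m|\delta|}$ with $C\ne0$.
If $Q\circ U_d$ vanished on $\R^2$, and hence on $\C^2$, the quotient $(\kappa_{m-1}+\kappa_{m+1})/\kappa_m$ would be constant for large $m$.
Its value would be its limit $2\cosh|\delta|$.
Then $\kappa_m$ would be a combination of $e^{m|\delta|}$ and $e^{-m|\delta|}$, contradicting the factor $m^{-3/2}$.

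The real zero set of $Q\circ U_d$ is thus a null set.
Simple dark points depend on $a$ through countably many submersions, by Step~1 of Appendix~\ref{app:gp}.
So almost every $a$ has no dark point in this set, and the number of classes is infinite.

Finally, choose $n-1$ pairwise inequivalent dark points with at least one in each image.
They form a complete set by Step~1 and Theorem~\ref{thm:gp}(iii).
\qed

\section{Proof of Theorem~\ref{thm:zonal}}\label{app:zonal}
We may assume $\E|a_j^*|^2=1$.
Note that $n\sim|\Omega|/h^2$.
Take $h$ so small that the sample points contain a $3\times3$ block and $|t_d-t_{d'}|h^2<\pi/2$ for all $d,d'$.

\medskip\noindent\textbf{Step 1: equivalences and twins.}
If $U_d(\xi)$ and $U_{d'}(\xi')$ are proportional, then $(t_d-t_{d'})|x|^2-x\cdot(\xi-\xi')$ is constant modulo $2\pi$ on the block.
Second differences give $d=d'$.
First differences then give $\xi-\xi'\in(2\pi/h)\Z^2$.
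So distinct dark points in the interiors of the windows are inequivalent.

Suppose that $\overline{U_d}S=\gamma_dU_d$ with $S$ invertible.
Each entry of this identity shows that $\gamma_d$ is a trigonometric polynomial.
The identity $\gamma_d^{-1}\overline{U_d}=U_dS^{-1}$ shows the same for $1/\gamma_d$.
Hence $\gamma_d=C_de^{\ii\nu\cdot\xi}$, and $x\mapsto\nu-x$ permutes the sample points.
In particular $\nu$ is twice their centroid and does not depend on $d$.
Comparing coefficients gives
\[
S_{lj}=C_d\,e^{\ii t_d(|x_j|^2+|\nu-x_j|^2)}\qquad\mbox{when }x_l=\nu-x_j .
\]
If one matrix $S$ served two images, second differences would give $4h^2(t_d-t_{d'})\in2\pi\Z$, which is impossible.
So no two images have a common twin.

\medskip\noindent\textbf{Step 2: the local limit.}
Fix $d$, and regard $f_\xi(\zeta)=n^{-1/2}U_d(\xi+\zeta)a^*$, for real $\xi$, as a random entire function.
We use the topology of locally uniform convergence.
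By rotation invariance of the entries, the law of $f_\xi$ does not depend on $\xi$.
The moments $\E|f_\xi(\zeta)|^2$ are bounded on compact sets, uniformly in $h$.
Hence these laws are relatively compact, by the mean value inequality and Montel's theorem.

For real $\zeta,\zeta'$ we have $\E f_\xi(\zeta)f_{\xi'}(\zeta')=0$ and
\[
\E f_\xi(\zeta)\overline{f_{\xi'}(\zeta')}=\frac1n\sum_je^{-\ii x_j\cdot(\xi-\xi'+\zeta-\zeta')} .
\]
For $\xi=\xi'$ this tends to $|\Omega|^{-1}\int_\Omega e^{-\ii x\cdot(\zeta-\zeta')}\dd x$.
It tends to zero if the distance from $\xi-\xi'$ to $(2\pi/h)\Z^2$ tends to infinity.
To see this, sum geometric series when $\Omega$ is a rectangle, and approximate a general $\Omega$ by finite unions of rectangles.

By Lindeberg's central limit theorem, $f_\xi$ converges in law to the stationary circular Gaussian field $f$ with the above limiting covariance.
In the second case, $(f_\xi,f_{\xi'})$ converges to two independent copies of $f$.

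We use the Kac--Rice formula \cite[Ch.~6]{AW}.
For a smooth stationary Gaussian field $f:\R^2\to\R^2$ with $f(0)$ nondegenerate, the zeros are almost surely simple, and their mean number per unit area is
\[
p(0)\,\E\bigl[\,|\det Df(0)|\ \big|\ f(0)=0\bigr],
\]
where $p$ is the density of $f(0)$.
Here $p(0)=1/\pi$.
Given $f(0)=0$, the gradient is circular Gaussian with covariance $\Sigma_\Omega$, and $\det Df=\mathrm{Im}(\overline{\partial_1f}\,\partial_2f)$.
Independent standard complex Gaussians satisfy $\E|\mathrm{Im}(\bar g_1g_2)|=1/2$.
The density of zeros is therefore $z=\sqrt{\det\Sigma_\Omega}/(2\pi)$, in agreement with \cite{BD}.

\medskip\noindent\textbf{Step 3: the count.}
Let $\Psi(g)$ be the number of simple zeros of an entire function $g$ in the open real unit square.
Simple zeros persist under perturbation, so $\Psi$ is lower semicontinuous.
For $\varepsilon>0$, monotone approximation gives a bounded continuous $\Psi_0\le\Psi$ with $\E\Psi_0(f)\ge z-\varepsilon$.

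The window $W_h$ contains $m\sim\vartheta(2\pi/h)^2$ disjoint open unit squares, with corners $\xi_1,\dots,\xi_m$.
All but $o(m^2)$ pairs of corners are at distance at least $h^{-1/2}$ modulo the periods.
By Step~2, the covariances of the variables $\Psi_0(f_{\xi_l})$ tend to zero uniformly over these pairs.
By Chebyshev's inequality, their average tends to $\E\Psi_0(f)$ in probability.
Since $mz\sim\vartheta\rho(\Omega)n$, the number $N_d$ of dark points of image $d$ in the interior of $W_h$ satisfies
\begin{equation}\label{eq:lower}
\mathbb P\bigl(N_d\ge(\vartheta\rho(\Omega)-\varepsilon)n\bigr)\to1\qquad\mbox{for every }\varepsilon>0 .
\end{equation}

Under the hypotheses of (i), with probability tending to one there are at least $n-1$ inequivalent dark points, and every image contains one.
The law of $a^*$ has a density, so Theorem~\ref{thm:gp} applies almost surely.
Step~1 and Lemma~\ref{lem:tight}(i) now give (i).

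For Gaussian entries, the Kac--Rice formula applies for each $h$.
It gives $\E N_d/n\to\vartheta\rho(\Omega)$, and almost surely there is no dark point on the boundary of $W_h$.
By \eqref{eq:lower}, the negative part of $N_d/n-\vartheta\rho(\Omega)$ tends to zero in mean.
Hence so does the positive part.
Statement (ii) follows from Lemma~\ref{lem:tight}(iii).

\medskip\noindent\textbf{Step 4: the extremal aperture.}
The quantity \eqref{eq:rho} is affine invariant.
We may therefore assume that $\Omega$ has centroid zero and scalar covariance, so that $\rho(\Omega)=\pi|\Omega|^{-2}\int_\Omega|x|^2\dd x$.
Among sets of given area, this integral is minimized only by the centred disc, up to null sets.
Its value there is $|\Omega|^2/(2\pi)$, which proves (iii).
\qed

\section{Proof of Theorem~\ref{thm:COPR}}\label{app:COPR}
Let $f(x)=\norm{y-|Ux|^2}_1$.
The matrix $U$ is injective, so the objective in \eqref{eq:COPR} is coercive and minimizers exist.

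\medskip\noindent\textbf{Step 1: a descent inequality.}
Let $\Phi$ be the nuclear norm of the block \eqref{eq:block}, with the index $i$ omitted.
If $e\ge0$, then $\Phi=1+e+|s|^2$.
If $e<0$, then
\[
\Phi^2=(1+e+|s|^2)^2+4|e|=(1+|e|)^2+2(1-|e|)|s|^2+|s|^4 .
\]
In both cases $1\le\Phi\le1+|e|+|s|^2$.
Moreover,
\begin{equation}\label{eq:phi}
\Phi\le3/2\quad\Longrightarrow\quad\Phi\ge1+|e|+|s|^2/3 .
\end{equation}
Only the case $e<0$ needs an argument.
The first expression for $\Phi^2$ gives $|e|\le9/16$.
The second then gives $|e|\le1/2$, and hence $\Phi^2\ge(1+|e|)^2+|s|^2+|s|^4$, which implies \eqref{eq:phi}.

At $x=a_k$ the objective equals $n_y+f(a_k)$.
If $f(a_k)\le1/2$, every block therefore has $\Phi\le3/2$ at $x=a_{k+1}$.
We obtain the inequality familiar from proximal methods,
\begin{equation}\label{eq:descent}
f(a_{k+1})+\tfrac13\norm{U(a_{k+1}-a_k)}^2\le f(x)+\norm{U(x-a_k)}^2\qquad\mbox{for all }x .
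\end{equation}
Since $f(a_0)\le Y+\norm{Ua_0}^2\le1.04\,Y<1/2$, induction shows that \eqref{eq:descent} holds for every $k$ and that $f(a_k)$ does not increase.

Write any vector as $x=ca^*+v$ with $\inp{Ba^*}{Bv}=0$.
Then $f(x)=f_B+f_A$, where $f_B$ is the misfit on the rows of $B$ and $f_A=\gamma^2\norm{Av}^2$.
Summing \eqref{eq:weight} and using $\norm{Bx}^2=|c|^2Y+\norm{Bv}^2$ gives
\begin{equation}\label{eq:c}
\norm{Bv}^2\le\frac{f_A}{100},\qquad
\bigl|1-|c|^2\bigr|\,Y\le f_B+\frac{f_A}{100}\le f(x).
\end{equation}

\medskip\noindent\textbf{Step 2: the first iterate.}
Some row of $B$ satisfies $|(Ba_1)_i|^2\ge y_i$.
Otherwise, for small $\tau\in\C$, the objective at $a_1+\tau a^*$ would equal a constant minus $2\,\mathrm{Re}\,\inp{Ba_0}{\tau Ba^*}$, and $a_1$ would not be a minimizer.

Write $a_1=ca^*+v$.
Condition \eqref{eq:weight} for this row gives $|c|\ge1-\sqrt{1.04}/10>0.89$.
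Hence $\norm{U(a_1-a_0)}\ge0.69\sqrt Y$.
Taking $x=a_0$ in \eqref{eq:descent}, we get
\[
f(a_1)\le(1.04-0.69^2/3)\,Y<0.9\,Y .
\]

\medskip\noindent\textbf{Step 3: the later iterates.}
For $k\ge1$ write $a_k=ca^*+v$.
By \eqref{eq:c}, $|1-|c|^2|\le0.9$, so $c\ne0$.
Put $\hat a=(c/|c|)a^*$ and take $x=(a_k+\hat a)/2$ in \eqref{eq:descent}.
The rows of $\gamma A$ contribute $f_A/4+f_A/4$ to the right-hand side.
By the parallelogram law, the rows of $B$ contribute at most $f_B/2+\norm{B(a_k-\hat a)}^2/2$.

Since $(1-|c|)^2\le(1-|c|^2)^2\le0.9\,|1-|c|^2|$, inequality \eqref{eq:c} gives
\[
\norm{B(a_k-\hat a)}^2=(1-|c|)^2Y+\norm{Bv}^2
\le0.9\Bigl(f_B+\frac{f_A}{100}\Bigr)+\frac{f_A}{100}\le0.9\,f(a_k).
\]
Thus $f(a_{k+1})\le0.95\,f(a_k)$, which proves the stated bound.

Finally, \eqref{eq:descent} gives $\norm{U(a_{k+1}-a_k)}^2\le3f(a_k)$, so the iterates converge linearly.
Their limit satisfies $f=0$, and hence $v=0$ and $|c|=1$.
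\qed

\end{document}
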